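# A Short Proof of Global Convergence and Error Propagation in Neural Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Wang and Yang (2026) showed that a neural minimizing movement scheme, with each step solved by a Gauss–Newton flow for finite time, tracks the exact scheme uniformly and approaches the global minimizer up to a prescribed accuracy. Their proof passes through curvature bounds, a convexity-radius theorem and geodesic strong convexity. We give a short, self-contained proof in the ambient Hilbert norm. By Taylor's formula, chords of the network manifold are almost tangent. The projected gradient is therefore strongly monotone, and the inner flow contracts. The argument needs no injectivity-radius hypothesis and no second derivatives. It also weakens the data condition and improves the inner rate from $e^{-\nu t/2}$ to $e^{-3\nu t/4}$. The same estimates cover discrete inner solvers and give convergence of the parameters when the approximation error is nonzero.

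**Keywords:** minimizing movement scheme, neural network optimization, Gauss–Newton method, strong monotonicity, positive reach

## 1 Introduction

Regression and many variational problems take the form
$$\min_{u\in\mathcal H}\mathcal F[u],$$
with $\mathcal H$ a real Hilbert space. We assume that $\mathcal F\ge0$ is $m$-strongly convex, $m>0$, and has an $L_{\mathcal F}$-Lipschitz gradient. Its minimizer is denoted by $u^*$. Hu et al. (2024) discretized gradient flows of energies implicitly in time and by a neural network in space. Zheng, Wang and Yang (2026), cited below as ZWY, developed a convergence theory for this method. This paper gives an elementary proof of their main result, the global error propagation theorem (ZWY, Theorem 27).

### 1.1 Minimizing Movement Scheme (MMS)

For $\tau>0$, the MMS (Ambrosio et al., 2005) is the iteration
$$u^{n+1}=J_\tau(u^n),\qquad J_\tau(v):=\operatorname*{argmin}_{u\in\mathcal H}\Big\{\frac{\|u-v\|^2}{2\tau}+\mathcal F[u]\Big\}.$$
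We use the constants
$$\nu=\frac1\tau+m,\qquad \mu=\frac1\tau+L_{\mathcal F},\qquad \kappa=\frac\mu\nu,\qquad \rho=\frac1{1+\tau m}.$$

### 1.2 Neural MMS and the Increment Problem

Let $u_{\rm NN}:\mathbb R^p\to\mathcal H$ have an $L$-Lipschitz derivative, with $L>0$. Given a parameter $\tilde w$, put
$$v=u_{\rm NN}(\tilde w),\qquad \Phi(w)=u_{\rm NN}(w)-v,\qquad g(h)=\frac{\|h\|^2}{2\tau}+\mathcal F[v+h].$$
The function $g$ is nonnegative and $\nu$-strongly convex, and its gradient is $\mu$-Lipschitz. One step of the neural MMS decreases $g\circ\Phi$ by the Gauss–Newton flow
$$\dot w_t=V(w_t),\quad w_0=\tilde w,\qquad V(w):=-(A^*A)^{-1}A^*\nabla g(\Phi(w)),\quad A=\mathrm D\Phi(w).\tag{1}$$
Starting from $\tilde w=w^n$ and stopping at time $T_n\ge0$ produces $w^{n+1}$. We write $u^n_{\rm NN}=u_{\rm NN}(w^n)$.

### 1.3 Main Results

- **Subproblem convergence (Theorem 4).** If the Jacobian at $\tilde w$ is non-degenerate and a data condition holds, then $\Phi(w_t)$ converges to the best nearby increment at rate $e^{-3\nu t/4}$.

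- **Global error propagation (Theorem 6).** If each step is accurate enough, then $\|u^n_{\rm NN}-u^n\|\le\delta$ and $\|u^n_{\rm NN}-u^*\|\le\delta+\rho^n\|u^0-u^*\|$ for all $n$. Section 4.2 checks that this contains ZWY's Theorem 27, including its stopping times.

- **Companion results (Theorems 5 and 9, Corollary 8, Proposition 10).** We also obtain the discrete, parameter-space and geodesic estimates. ZWY prove convergence of the parameters only for zero approximation error, and we remove this restriction.

**Scope of this paper.** The whole proof of the main theorem consists of Lemma 2, Lemma 3, Theorem 4 and the induction in Theorem 6. It uses no companion result. As in ZWY, the accuracy with which the network can represent a proximal step is a hypothesis.

### 1.4 Related Work

**(i) Gauss–Newton flow as a Riemannian flow.** Cayci (2025) analyzed (1) through geodesic convexity of the objective on the network manifold. ZWY carried this approach to Hilbert spaces and to the MMS. We take the setting and the outer induction from ZWY and replace their inner analysis, as summarized in Table 1. The perturbation bound in Lemma 2(a) is standard in this literature (Chizat et al., 2019).

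**(ii) Positive reach.** A quadratic bound on the normal component of chords is Federer's criterion for positive reach (Federer, 1959, Theorem 4.18). Lubich (2005) used such a bound to analyze dynamics projected onto tangent spaces. Lemma 2(b) is an explicit instance.

**(iii) Optimization without geodesics.** Balashov (2017) proved that a strongly convex function has a unique minimizer on a set of sufficiently large reach, and that gradient projection converges linearly there; see also Balashov et al. (2019). Lemma 3(b) is a strongly convex version of the Riemannian subgradient inequality of Li et al. (2021, Theorem 1), and it is proved by the same splitting of the gradient. Our contribution is to show that this known mechanism replaces the curvature theory in ZWY, with constants that recover their theorem.

| Task | ZWY | This paper |
|---|---|---|
| Control the nonlinearity | Derivative of the projector, Gauss equation, convexity radius | Taylor's formula |
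| Obtain convexity | Riemannian Hessian on two nested sets | One first-order inequality |
| Confine the flow | Assumed output isolation | A gradient bound |
| Prove decay | First variation of geodesic distance | Derivative of a squared norm |
| Bound the prefactor | CAT comparison | Energy decrease |

*Table 1: The two analyses of the inner flow.*

### 1.5 Notations and Organization of This Paper

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert and operator norms. Section 2 proves the chord estimate, Section 3 treats one step, and Section 4 proves the main theorem. Section 5 concerns the parameters. Appendix A contains the discrete and geodesic arguments, and Appendix B discusses the hypotheses we omit.

## 2 From Preconditioned Gradient Flow to Projected Gradient Flow

This section compares chords of the increment set with its tangent spaces and rewrites (1) in $\mathcal H$.

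**Definition 1 (Admissible parameter).** For $\lambda>0$, the parameter $\tilde w$ is *$\lambda$-admissible* if
$$\|\mathrm Du_{\rm NN}(\tilde w)z\|\ge2\lambda|z|\quad\text{for all }z\in\mathbb R^p,\tag{A1}$$
$$\sqrt{2\mu\mathcal F[v]}\le\frac{\nu\lambda^2}{4L}.\tag{A2}$$

Let $B$ be the closed ball of radius $\lambda/L$ about $\tilde w$, and put
$$\mathcal M=\Phi(B),\qquad S=\{h\in\mathcal M: g(h)\le g(0)\}.$$
For $h=\Phi(w)$ with $w\in B$, let $P_h$ be the orthogonal projector onto the range of $\mathrm D\Phi(w)$. Part (a) of the next lemma shows that $h$ determines $w$, which we call the parameter of $h$.

**Lemma 2 (Chords are almost tangent).** *Assume (A1). Let $h=\Phi(w)$ and $k=\Phi(w')$ with $w,w'\in B$. Then:*

*(a) $\|\mathrm D\Phi(w)z\|\ge\lambda|z|$ for all $z$, and $\|k-h\|\ge\lambda|w'-w|$.*

*(b) $\|(I-P_h)(k-h)\|\le\dfrac{L}{2\lambda^2}\|k-h\|^2$.*

**Proof.** On $B$, the derivative $\mathrm D\Phi$ is within $\lambda$ of $\mathrm D\Phi(\tilde w)$. So is its average over the segment $[w,w']$, and this average maps $w'-w$ to $k-h$. Thus (A1) gives (a). Since $I-P_h$ annihilates the range of $\mathrm D\Phi(w)$, Taylor's formula gives
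$$\|(I-P_h)(k-h)\|\le\|k-h-\mathrm D\Phi(w)(w'-w)\|\le\tfrac L2|w'-w|^2 .$$
Now (b) follows from (a). ∎

By (a), the field $V$ is well defined and Lipschitz on $B$. Set $\operatorname{grad}g(h):=P_h\nabla g(h)$. Since $P_h=A(A^*A)^{-1}A^*$, the increment $h_t=\Phi(w_t)$ satisfies
$$\dot h_t=-\operatorname{grad}g(h_t),\qquad h_0=0.\tag{2}$$

## 3 Convergence of the Increment Subproblem

Throughout this section $\tilde w$ is $\lambda$-admissible. The gradient is small on $S$, so projecting it costs only a quarter of the strong convexity.

### 3.1 Strong Convexity Along Chords

**Lemma 3 (Localization and convexity).** *Let $h\in S$ have parameter $w$. Then:*

*(a) $\|\nabla g(h)\|\le\nu\lambda^2/(4L)$ and $|w-\tilde w|\le\lambda/(2L)$.*

*(b) For every $k\in\mathcal M$,*
$$g(k)\ge g(h)+\langle\operatorname{grad}g(h),k-h\rangle+\tfrac{3\nu}8\|k-h\|^2.\tag{3}$$

**Proof.** Since $g\ge0$ and $\nabla g$ is $\mu$-Lipschitz,
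$$0\le g\big(h-\tfrac1\mu\nabla g(h)\big)\le g(h)-\tfrac1{2\mu}\|\nabla g(h)\|^2 .$$
As $g(h)\le g(0)=\mathcal F[v]$, condition (A2) gives the gradient bound. Applying that bound at $h$ and at $0$, together with Lemma 2(a) and strong convexity, we get
$$\nu\lambda|w-\tilde w|\le\nu\|h\|\le\|\nabla g(h)-\nabla g(0)\|\le\frac{\nu\lambda^2}{2L}.$$

For (b), start from $g(k)\ge g(h)+\langle\nabla g(h),k-h\rangle+\frac\nu2\|k-h\|^2$. By (a) and Lemma 2(b), replacing $\nabla g(h)$ with $\operatorname{grad}g(h)$ changes the right side by
$$|\langle\nabla g(h),(I-P_h)(k-h)\rangle|\le\frac{\nu\lambda^2}{4L}\cdot\frac L{2\lambda^2}\|k-h\|^2=\frac\nu8\|k-h\|^2 .\qquad∎$$

### 3.2 Convergence of the Flow

**Theorem 4 (Convergence of the inner flow).** *The function $g$ has a unique minimizer $h_\infty$ on $\mathcal M$, and $\operatorname{grad}g(h_\infty)=0$. The flow (1) exists for all $t\ge0$, its increments $h_t$ stay in $S$, and*
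$$\|h_t-h_\infty\|\le e^{-3\nu t/4}\|h_\infty\|.$$

**Proof.** Adding (3) to the same inequality with $h$ and $k$ exchanged gives
$$\langle\operatorname{grad}g(h)-\operatorname{grad}g(k),h-k\rangle\ge\tfrac{3\nu}4\|h-k\|^2\qquad(h,k\in S).\tag{4}$$
A minimizer exists because $\mathcal M$ is compact. It lies in $S$, so its parameter is interior to $B$ by Lemma 3(a). Hence $\operatorname{grad}g$ vanishes there, and (4) gives uniqueness.

Along (2) we have $\frac{d}{dt}g(h_t)=-\|\operatorname{grad}g(h_t)\|^2\le0$. Thus $h_t\in S$ and $|w_t-\tilde w|\le\lambda/(2L)$ as long as the solution exists, so it exists for all time. Finally, (4) with $k=h_\infty$ gives
$$\frac d{dt}\|h_t-h_\infty\|^2=-2\langle\operatorname{grad}g(h_t),h_t-h_\infty\rangle\le-\frac{3\nu}2\|h_t-h_\infty\|^2 .$$
Integrating proves the claim. ∎

The discrete counterpart is proved in Appendix A.1. Write $R(h)=g(h)-g(h_\infty)$.

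**Theorem 5 (Discrete inner solvers).** *Let $0<\eta\le2/(3\mu)$ and $h_0=0$. Define $h_j$ by either of the following rules:*

- *Gauss–Newton steps: $w_0=\tilde w$, $w_{j+1}=w_j+\eta V(w_j)$ and $h_j=\Phi(w_j)$.*
- *Geodesic steps, if $u_{\rm NN}\in C^2$: $h_{j+1}=\operatorname{Exp}_{h_j}(-\eta\operatorname{grad}g(h_j))$.*

*Then the iterates exist, stay in $S$, and satisfy*
$$\tfrac{3\nu}8\|h_j-h_\infty\|^2\le R(h_j)\le\big(1-\tfrac{3\nu\eta}4\big)^jR(0).$$

## 4 Global Error Propagation for Neural MMS

### 4.1 Accumulated Global Error Bounds

Each step adds a truncation error and an approximation error, while $J_\tau$ contracts the error already present. Let $h^{(n)}_\infty$ be the minimizer in Theorem 4 for $\tilde w=w^n$.

**Theorem 6 (Global error propagation).** *Let $0\le\varepsilon<(1-\rho)\delta$ and $\|u^0_{\rm NN}-u^0\|\le\delta$. Suppose that each $w^n$ is $\lambda_n$-admissible for some $\lambda_n>0$, and that*
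$$\|u^n_{\rm NN}+h^{(n)}_\infty-J_\tau(u^n_{\rm NN})\|\le\varepsilon,\tag{5}$$
$$e^{-3\nu T_n/4}\|h^{(n)}_\infty\|\le(1-\rho)\delta-\varepsilon.\tag{6}$$
*Then, for all $n\ge0$:*

*(a) $\|u^n_{\rm NN}-u^n\|\le\delta$.*

*(b) $\|u^n_{\rm NN}-u^*\|\le\delta+\rho^n\|u^0-u^*\|$.*

**Proof.** The map $J_\tau$ is the inverse of $I+\tau\nabla\mathcal F$, which is $(1+\tau m)$-strongly monotone. Hence $J_\tau$ is $\rho$-Lipschitz and fixes $u^*$. Theorem 4, (5) and (6) give $\|u^{n+1}_{\rm NN}-J_\tau(u^n_{\rm NN})\|\le(1-\rho)\delta$. Therefore
$$\|u^{n+1}_{\rm NN}-u^{n+1}\|\le(1-\rho)\delta+\rho\|u^n_{\rm NN}-u^n\|,$$
and (a) follows by induction. Adding $\|u^n-u^*\|\le\rho^n\|u^0-u^*\|$ gives (b). ∎

**Remark 7 (Uniform constants).** Since the flow stays in $S$, the energies $\mathcal F[u^n_{\rm NN}]$ do not increase. Thus $\|h^{(n)}_\infty\|^2\le2\tau\mathcal F[u^0_{\rm NN}]$, and one time $T$ satisfies (6) for every $n$. If (A1) holds with a common $\lambda$, then (A2) needs checking only at $n=0$.

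### 4.2 Recovering the Theorem of Zheng, Wang and Yang

ZWY's Theorem 27 has the same conclusions as Theorem 6, and the same conditions on $\varepsilon$, $\delta$ and the initial error. It assumes (A1) at each iterate (their Definition 3). Their increment manifold $\mathcal M'\subset\mathcal M$ is the image of an open ball about $\tilde w$ of radius
$$r\le\frac{\lambda^2}{4L\kappa\,\mathrm{Lip}}\le\frac{\lambda}{8L\kappa},\tag{7}$$
where $\mathrm{Lip}\ge2\lambda$ is the Lipschitz constant of the network. Their remaining hypotheses imply ours as follows.

1. **Data condition.** They assume
$$\frac{4L\kappa}{\lambda^2}\max\Big\{\|J_\tau(v)-v\|,\sqrt{2\mathcal F[v]/\nu}\Big\}\le1 .$$
The second entry alone gives (A2), with a factor $\sqrt\kappa$ to spare.

2. **Approximation.** They assume $\|J_{\tau,\rm NN}(v)-J_\tau(v)\|\le\varepsilon$, where $J_{\tau,\rm NN}$ minimizes over the whole network class. Their output-isolation and small-step conditions give
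$$\|\Phi(w)\|^2>2\tau(\mathcal F[v]-\min\mathcal F)\qquad\text{whenever }|w-\tilde w|\ge r/2 .$$
So every network increment with $g(h)\le g(0)$ lies in $\mathcal M'$. It follows that $J_{\tau,\rm NN}(v)=v+h_\infty$, which gives (5). It also follows that $S\subset\mathcal M'$, so their flow is (2).

3. **Stopping time.** Their condition on $T_n$ is equivalent to
$$e^{-\nu T_n/2}\,d_{\mathcal M'}(0,h^{(n)}_\infty)\le(1-\rho)\delta-\varepsilon,$$
where $d_{\mathcal M'}$ is intrinsic distance. No curve is shorter than its chord, so (6) holds.

This proves their Theorem 27 in full, without using the injectivity-radius hypothesis. Their discrete Theorem 28 follows in the same way from the next statement.

**Corollary 8 (Discrete error propagation).** *Theorem 6 remains true if the flow is replaced by $K_n$ steps of either solver in Theorem 5, and (6) is replaced by*
$$\sqrt{4R_n/\nu}\,(1-\nu\eta/2)^{K_n/2}\le(1-\rho)\delta-\varepsilon ,$$
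*where $R_n$ is the gap $R(0)$ at step $n$.*

**Proof.** By Theorem 5, the left side bounds $\|h_{K_n}-h^{(n)}_\infty\|$. The induction is unchanged. ∎

## 5 Parameter-Space Convergence

ZWY bound the length of the parameter trajectory by summing tracking errors, which gives a finite bound only for $\varepsilon=0$. We instead compare consecutive inner minimizers by Lemma 2. In this section we normalize $\min\mathcal F=0$, which does not change the iterates.

**Theorem 9 (Convergence of the parameters).** *Let $w^0$ satisfy (A1) with constant $\lambda_0$, and let $\|u^0_{\rm NN}-u^0\|\le\delta$. Let $\varepsilon\ge0$ and $0<\eta_0\le(1-\rho)\delta-\varepsilon$, and assume*
$$\Sigma:=\frac{1+\rho}{1-\rho}\|u^0-u^*\|+\frac{2\delta}{1-\rho}+\frac{2\eta_0}{(1-\rho)^2}\le\frac{\lambda_0^2}{8L\kappa}.\tag{8}$$
*Put $\lambda=3\lambda_0/4$. Whenever $w^n$ is $\lambda$-admissible, suppose that (5) holds and that $e^{-3\nu T_n/4}\|h^{(n)}_\infty\|\le\eta_0\rho^n$. Then every $w^n$ is $\lambda$-admissible, the conclusions of Theorem 6 hold, and*
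$$\sum_{n\ge0}|w^{n+1}-w^n|\le\Sigma/\lambda_0 .$$
*In particular, $w^n$ converges to a limit $w^\infty$ with $\|u_{\rm NN}(w^\infty)-u^*\|\le\delta$.*

**Proof.** Write $x_j=u^j_{\rm NN}$. Assume inductively that $w^j$ is $\lambda$-admissible for $j<n$ and that $\sum_{j<n}|w^{j+1}-w^j|\le\Sigma/\lambda_0$.

*Step 1: admissibility.* By (8), $|w^j-w^0|\le\lambda_0/(8L)$ for $j\le n$, so $w^n$ satisfies (A1) with constant $\lambda$. The proof of Theorem 6, run up to step $n$, gives $\|x_n-u^*\|\le\Sigma$. Since $\mathcal F[x]\le\frac\mu2\|x-u^*\|^2$,
$$\sqrt{2\mu\mathcal F[x_n]}\le\mu\Sigma\le\frac{\nu\lambda_0^2}{8L}\le\frac{\nu\lambda^2}{4L}.$$
Thus $w^n$ is $\lambda$-admissible.

*Step 2: consecutive minimizers.* For $j\le n$ put
$$y_j=x_j+h^{(j)}_\infty,\qquad s_j=\|x_{j+1}-x_j\|,\qquad G_j=\frac{y_j-x_j}\tau+\nabla\mathcal F[y_j].$$
The vector $G_j$ is normal to the tangent space at $y_j$ by Theorem 4. Also $\|G_j\|\le\mu\|y_j-J_\tau(x_j)\|\le\mu\varepsilon$.

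By Lemma 3(a), the parameters of $y_j$ and $x_{j+1}$ lie within $\lambda_0/(8L)+\lambda/(2L)=\lambda_0/(2L)$ of $w^0$. We may therefore apply Lemma 2(b), centered at $w^0$ with constant $\lambda_0$, at both ends of the chord $d=y_j-y_{j-1}$. For $1\le j\le n$ this gives
$$\nu\|d\|^2-\frac{s_{j-1}}\tau\|d\|\le\langle G_j-G_{j-1},d\rangle\le\frac{\mu\varepsilon L}{\lambda_0^2}\|d\|^2\le\frac{1-\rho}8\,\nu\|d\|^2 .$$
The last inequality uses $\varepsilon\le(1-\rho)\Sigma$ and (8). Hence $\|d\|\le\theta s_{j-1}$, where
$$\theta=\frac{\rho}{1-(1-\rho)/8},\qquad 1-\theta\ge\tfrac78(1-\rho).$$

*Step 3: summation.* Since $\|x_{j+1}-y_j\|\le\eta_0\rho^j$, we have $s_j\le\theta s_{j-1}+2\eta_0\rho^{j-1}$. The tracking bounds at steps $0$ and $1$ give $s_0\le2\delta+(1+\rho)\|u^0-u^*\|$. Therefore
$$(1-\theta)\sum_{j\le n}s_j\le s_0+\frac{2\eta_0}{1-\rho}\le(1-\rho)\Sigma .$$
On the ball of radius $\lambda_0/(2L)$ about $w^0$, the proof of Lemma 2(a) gives the constant $3\lambda_0/2$. Thus
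$$\sum_{j\le n}|w^{j+1}-w^j|\le\frac2{3\lambda_0}\cdot\frac87\,\Sigma\le\frac\Sigma{\lambda_0}.$$
This closes the induction. The bound on the limit follows from Theorem 6(b). ∎

ZWY's Theorem 33 assumes $\Sigma<\min\{2(\lambda_0-\lambda_\infty)\lambda_\infty/L,\ \lambda_\infty r_\infty\}$, where $\lambda_\infty>0$ and $r_\infty$ is the infimum of their radii. This forces $\lambda_\infty<\lambda_0$ and implies (8) by (7). Our length bound is then smaller than each of $\Sigma/\lambda_\infty$, $r_\infty$ and $2(\lambda_0-\lambda_\infty)/L$. These three inequalities give their bounds on the total length, on each step and on the smallest singular value.

Our choice of $\lambda$ does not affect the identification of $h_\infty$ in Section 4.2. Indeed, if a $\lambda$-admissible parameter also satisfies (A1) with some $\lambda'>\lambda$, the proof of Lemma 3(a) on the larger ball still gives $|w-\tilde w|\le\lambda/(2L)$. The two sets $S$ therefore coincide.

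## 6 Conclusions

Global error propagation for the neural MMS follows from a Taylor estimate and strong convexity in $\mathcal H$. Together they make the projected gradient strongly monotone on the reached sublevel set, and the remaining steps are contraction arguments. The analysis still requires an injective Jacobian, so it does not cover overparameterized networks.

## Appendix A. Deferred Proofs

When $u_{\rm NN}\in C^2$, a geodesic is a curve $\gamma=\Phi(w)$ whose parameter lies in the interior of $B$ and solves
$$\ddot w=-(A^*A)^{-1}A^*\mathrm D^2\Phi[\dot w,\dot w].$$
Local solutions exist by Peano's theorem, and our estimates hold for every solution. The acceleration $\ddot\gamma=(I-P_\gamma)\mathrm D^2\Phi[\dot w,\dot w]$ is normal, so the speed is constant. Writing $a=\lambda^2/L$, Lemma 2(a) gives
$$\|\ddot\gamma\|\le\|\dot\gamma\|^2/a.\tag{9}$$

### A.1 Proof of Theorem 5

Let $h\in S$ have parameter $w$, and put $\xi=-\operatorname{grad}g(h)$. Applying (3) to $h$ and $h_\infty$ in both orders gives
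$$\tfrac{3\nu}8\|h-h_\infty\|^2\le R(h)\le\max_{t\ge0}\big(t\|\xi\|-\tfrac{3\nu}8t^2\big)=\tfrac2{3\nu}\|\xi\|^2.\tag{10}$$

The next iterate is $\gamma(\eta)$, where $\gamma(s)$ is either $\Phi(w+sV(w))$ or a geodesic from $h$ with velocity $\xi$. In both cases the parameter moves at speed at most $\|\xi\|/\lambda\le\nu\lambda/(4L)$. It therefore travels at most $\lambda/(6L)$ in time $\eta$ and stays within $2\lambda/(3L)$ of $\tilde w$. So $\gamma$ exists in $\mathcal M$ on $[0,\eta]$.

Taylor's formula, with (9) in the geodesic case, gives
$$\|\gamma(s)-h-s\xi\|\le\frac{s^2\|\xi\|^2}{2a}\le\frac{s\|\xi\|}{12}\qquad(0\le s\le\eta).$$
Since $\nabla g$ is $\mu$-Lipschitz, $\|\nabla g(h)\|\le\nu a/4$ and $\nu s\le\mu s\le2/3$, we obtain
$$g(\gamma(s))-g(h)\le\Big(-1+\frac{\nu s}8+\frac{\mu s}2\Big(\frac{13}{12}\Big)^2\Big)s\|\xi\|^2\le-\frac s2\|\xi\|^2 .$$
Thus the whole curve lies in $S$, and (10) gives $R(\gamma(\eta))\le(1-3\nu\eta/4)R(h)$. Iterating proves the theorem. ∎

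For the continuous flow, (10) also gives $R(h_t)\le e^{-3\nu t/2}R(0)$.

### A.2 The Geodesic Estimates

No argument above needs geodesic convexity. For completeness, we recover the estimates on $S$ in ZWY's Theorem 14 and the intrinsic distance bounds in their Theorems 15 and 16. We use one classical fact: shortest paths of a $C^1$ Riemannian metric, parametrized by arclength, are $C^2$ solutions of the geodesic equation (Sämann and Steinbauer, 2017, Section 2.1).

**Proposition 10 (Geodesic convexity).** *Let $u_{\rm NN}\in C^2$ and let $\tilde w$ be $\lambda$-admissible. Any two points of $S$ are joined by a shortest path of $\mathcal M$, and every such path is a geodesic in $S$. Along unit-speed geodesics in $S$,*
$$\nu/2\le(g\circ\gamma)''\le3\mu/2\quad\text{almost everywhere}.\tag{11}$$
*Moreover, $d_{\mathcal M}(h,h_\infty)^2\le4R(h)/\nu$ for $h\in S$, and $d_{\mathcal M}(h_t,h_\infty)\le e^{-3\nu t/4}d_{\mathcal M}(0,h_\infty)$.*

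**Proof.** Along a unit-speed geodesic, $(g\circ\gamma)'=\langle\nabla g(\gamma),\dot\gamma\rangle$ is Lipschitz. By (9), its derivative lies between $\nu-\|\nabla g(\gamma)\|/a$ and $\mu+\|\nabla g(\gamma)\|/a$. So (11) holds wherever $\|\nabla g\|\le\nu a/2$, and in particular on $S$.

Let $h,k\in S$. By strong convexity and (A2), both lie within $\sqrt{2g(0)/\nu}\le a/(4\sqrt\kappa)$ of the minimizer of $g$ on $\mathcal H$. The image of the segment between their parameters $w,w'$ has length at most
$$\|h-k\|+\tfrac L2|w-w'|^2\le\tfrac54\|h-k\|<a/\sqrt\kappa .$$
Since $\mathcal M$ is compact, a shortest path exists by the Arzelà–Ascoli theorem, and its length is $\ell<a/\sqrt\kappa$. Its parameter curve has length less than $\lambda/L$, with both ends within $\lambda/(2L)$ of $\tilde w$. That curve therefore avoids $\partial B$, and the path is a geodesic.

By (9), the path stays within $\ell^2/(8a)\le a/(8\kappa)$ of the chord $[h,k]$. On the chord we have $g\le g(0)$, so $\|\nabla g\|\le\nu a/4$ by the proof of Lemma 3(a). Hence $\|\nabla g\|\le3\nu a/8$ along the path. Thus (11) holds there, and convexity keeps the path in $S$.

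Integrating (11) from $h_\infty$ gives the first distance bound. For the second, the argument of Theorem 4 defines the flow from any point of $S$. By (4), its time-$t$ map is $e^{-3\nu t/4}$-Lipschitz on $S$ and fixes $h_\infty$. Apply this map to a shortest path from $0$ to $h_\infty$. ∎

Under ZWY's hypotheses $S\subset\mathcal M'$, so $d_{\mathcal M}$ and $d_{\mathcal M'}$ agree on $S$.

## Appendix B. Discussion about Assumptions

**Injectivity radius.** ZWY assume that the injectivity radius of $\mathcal M'$ at $0$ is at least $\pi a/2$, where $a=\lambda^2/L$. With the usual definition, their chart is too small for this to hold. By (7), every point of $\mathcal M'$ has norm at most $a/4$. By (9), a unit-speed geodesic from $0$ defined up to time $a$ would satisfy $\|\gamma(a)\|\ge a/2$. Our proof uses neither this hypothesis nor its failure.

**Output isolation.** This condition fails whenever a second parameter produces the output $v$, as happens when distinct hidden units are permuted. Such a parameter lies outside $B$ by Lemma 2(a). Theorem 6 does not need isolation, because (5) refers to the minimizer on $\mathcal M$. Isolation serves only to match our objects with those of ZWY.

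**An example.** Let $u_{\rm NN}(w)=(\cos w,\sin w)$ and $\mathcal F[u]=\frac12\|u-u^*\|^2$ with $u^*=(1,0)$. Then $L=1$, $\lambda=1/2$ and $\mu=\nu>1$. Take $u^0=u^0_{\rm NN}$ at distance $c\le1/16$ from $u^*$. All iterates are admissible by Remark 7. The point $J_\tau(v)$ lies on the chord $[v,u^*]$, and $v+h_\infty$ is its radial projection onto the circle. So (5) holds with $\varepsilon=c^2/4$, and Theorem 6 applies for every $\delta>\varepsilon/(1-\rho)$, although output isolation fails by periodicity.
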